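# From Any Algorithm to a Discretization: Error Exponents in the Homogeneous Weighted Stochastic Block Model with Arbitrary Unknown Weight Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

In the weighted stochastic block model, the weight of an edge is drawn from one of two unknown distributions, according to whether its endpoints share a community. For smooth densities, Xu, Jog and Loh showed that binning the weights and then clustering is optimal, with an error exponent given by a Rényi divergence. For general weights that exponent can be out of reach, for statistical or for computational reasons. We prove that discretization nevertheless matches every algorithm, up to an arbitrarily small relative increase in the number of nodes, with no assumption on the weight distributions.

We work in the homogeneous model with a fixed number $K$ of equally likely communities. Suppose some algorithm misclusters a fraction less than $e^{-E}$ of $n$ nodes with probability tending to one, where $E\to\infty$ and $E\le\log n$. Then polynomially many black-box calls to it turn one unlabeled network on $n+o(n)$ nodes into a discretization with $O(\log^2 n)$ bins, accurate bin probabilities, and Rényi divergence at least $(1-o(1))KE/n$. Conversely, learning such a discretization yields error less than $e^{-E}$ on $(1+\varepsilon)n$ nodes. Up to this slack in the network size, we obtain a criterion for exact recovery, with a sharp constant, over every class of weight distributions. It holds both for unrestricted and for polynomial-time algorithms, and it uses no hardness conjecture.

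## 1 Introduction

An edge in a modern network often carries much more than one bit. It may record a count, a correlation, a time series or a message. The weighted stochastic block model (SBM) describes such data by drawing within-community weights from a distribution $P$ and between-community weights from a distribution $Q$. The task is to recover the communities without knowing either distribution.

A single formula runs through the theory of this model. With $K$ balanced communities, the optimal misclustering error is $\exp(-(1+o(1))nI/K)$, where $I$ is the Rényi divergence of order $1/2$ between $P$ and $Q$. This is known for unweighted networks [4, 19], for finitely many edge labels [18], and for general *known* distributions [2]. Xu, Jog and Loh [17] attained it for *unknown* densities on the real line, under smoothness and tail conditions. Their method converts weights into labels by discretization, and their conditions ensure that fixed bins retain almost all of $I$.

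Without such conditions the formula fails. Let $P$ and $Q$ be uniform on the two halves of an unknown random split of an alphabet of size $2n^5$. Then $I=\infty$, but with high probability no symbol repeats, and the network says nothing about the communities. The obstruction can also be computational. If $P$ is the output of a pseudorandom generator and $Q$ is uniform, no efficient algorithm can use the weights. Lei, Zhang and Zhu [9] give evidence of a computational gap in a related, non-cryptographic multilayer model. What governs the error in general, and can a cleverer algorithm beat every discretization?

We show that the formula survives once $I$ is replaced by the divergence of a discretization that can be *learned from the network*. Our main result takes an arbitrary community recovery algorithm with vanishing error and extracts a discretization from it. The divergence of this discretization accounts for the entire error exponent of the algorithm, up to the level of exact recovery. The extraction uses polynomially many calls, no community labels, and only $o(n)$ additional nodes. A converse shows that a learned discretization delivers its exponent on a network larger by a factor $1+\varepsilon$. Thus the strategy of [17] loses no generality, provided that the bins are learned.

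The closest earlier work outside network analysis concerns computational indistinguishability. Marcussen, Putterman and Vadhan [12] characterize how well circuits distinguish product distributions through a "pseudo-Hellinger" distance, building on the regularity lemma of [16]. See [3, 15] for refinements and [5] for earlier product bounds. We regard the version of our theorem for known $P,Q$ and non-uniform circuits as essentially a consequence of that work. Those characterizations build knowledge of $P$ and $Q$ into the circuit, so they declare the random-alphabet example easy. With unknown distributions, the reduction must use essentially no more data than the algorithm it analyzes. It must also work from estimated communities and preserve the constant in the exponent. These are the difficulties we address.

Section 2 defines the model, and Section 3 describes the algorithms. Sections 4 and 5 state the results on misclustering error and exact recovery. Section 6 outlines the main argument, and Section 7 lists open questions. Complete proofs are in the appendices.

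## 2 Model and problem formulation

### 2.1 Model definition

Fix $K\ge2$. Let $P,Q$ be probability measures on a measurable space $\mathcal X$. All three may depend on $n$, and a missing edge is simply one point of $\mathcal X$.

**Definition 2.1.** (Weighted homogeneous SBM) The communities $\sigma_0(u)$ are independent and uniform on $[K]$. Given $\sigma_0$, the weights $A_{uv}=A_{vu}$ are independent, with law $P$ if $\sigma_0(u)=\sigma_0(v)$ and law $Q$ otherwise.

We write $R\psi=\int\psi\,dR$, and

$$H^2(R,R')=\int(\sqrt{dR}-\sqrt{dR'})^2,\qquad I(R,R')=-2\log\Big(1-\tfrac12H^2(R,R')\Big).$$

The Hellinger distance $H$ is a metric and does not increase under measurable maps. Its square is jointly convex, so

$$H^2\big(R,(1-\alpha)R+\alpha R'\big)\le\alpha H^2(R,R').\tag{2.1}$$

### 2.2 Community estimation

An *algorithm* is any measurable, possibly randomized map from networks to clusterings. Its misclustering error is

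$$l(\widehat\sigma,\sigma_0)=\min_{\pi\in S_K}\frac1n\,|\{u:\pi(\widehat\sigma(u))\ne\sigma_0(u)\}|.$$

**Definition 2.2.** Let $E=E_n\to\infty$ with $E\le\log n$. An algorithm on $n$ nodes *attains exponent $E$* if $\mathbb P\big(l(\widehat\sigma,\sigma_0)<e^{-E}\big)\to1$.

The case $E=\log n$ is exact recovery. Its classical threshold is $nI/(K\log n)=1$ [1, 8, 13, 19].

### 2.3 Learning a discretization

A *discretization* is a measurable map $\phi$ from $\mathcal X$ to a finite set of labels. Let $P_\phi,Q_\phi$ be the induced label distributions, and put $H(\phi)=H(P_\phi,Q_\phi)$ and $I(\phi)=I(P_\phi,Q_\phi)$. A *table* for $\phi$ is a pair $(\widehat P,\widehat Q)$ of distributions on its labels. A *learner* maps a network, without its communities, to a discretization and a table.

**Definition 2.3.** A learner *learns divergence $I_n$* if there is a sequence $\zeta_n\to0$ such that, with probability tending to one,

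$$I(\phi)\ge(1-\zeta_n)I_n\qquad\text{and}\qquad H(\widehat P,P_\phi)+H(\widehat Q,Q_\phi)\le\zeta_nH(\phi).$$

A learner is *polynomial-time* if both producing and evaluating $\phi$ take polynomial time. In statements about Turing machines, weights are binary strings of polynomial length. We describe our procedures in exact arithmetic. Computing scores and sampling probabilities to within $n^{-10}$ changes none of the estimates.

For a table and $\rho\in(0,1/2]$, the *plug-in score* is

$$f=\tfrac12\log\frac pq,\qquad p=(1-\rho)\widehat P+\rho\widehat Q,\qquad q=(1-\rho)\widehat Q+\rho\widehat P,\tag{2.2}$$

with $f=0$ where $p=q=0$. It satisfies $e^{|f|}\le\rho^{-1/2}$. We also view $f$ as a function on $\mathcal X$ through $\phi$.

## 3 Recovery algorithm

### 3.1 Algorithm overview

We are given algorithms $\mathcal A_1,\dots,\mathcal A_M$ for networks on $n$ nodes, where $M\le\log n$. We do not know which of them works, or how well. The learner, called **Distill**, improves a discretization in rounds.

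1. **Reweighting.** Resample the weights of a few nodes so that the current discretization becomes uninformative about them.
2. **Extraction.** If the black box still classifies these nodes, it uses information that the discretization lacks. Measure its response to a single edge.
3. **Validation.** Use that response to propose new discretizations, and compare them on unseen edges.

The reweighting is that of confidence-rated boosting [14], and the repeated splitting and merging of bins resembles [11].

The input network has $n+\lfloor n/\log n\rfloor$ nodes. Put $k=\lfloor ne^{-\sqrt{\log n}}\rfloor$. Reserve a *base* $B$ of $n-k$ nodes and divide the rest into *groups* of size $k$. A group is *fresh* if it has not been used.

To *run* $\mathcal A_j$ on a group $S$ means to apply it to the subnetwork on $B\cup S$, with the nodes in uniformly random order. To *align* a run with a clustering $\tau$ of $B$ means to rename its communities so as to maximize agreement with $\tau$ on $B$.

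### 3.2 Tabulation

**Algorithm 3.1** (Tabulation)

*Input:* an index $j$ and a list of discretizations.

1. Run $\mathcal A_j$ on each of three fresh groups. Let $\tau$ be the clustering of $B$ from the first run, and align the other two runs with it.
2. Consider the $3k^2$ pairs of nodes lying in two different groups among these three. Split the pairs into two sets, according to whether their estimated communities are equal or different.
3. For each $\phi$, let $\widehat P$ and $\widehat Q$ be the empirical distributions of $\phi(A_{uv})$ on the two sets. If either set has fewer than $k^2/K$ pairs, the call is *degenerate*, and we take any $\widehat P=\widehat Q$.

*Output:* $\tau$, the tables, and the values $\widehat H(\phi)=H(\widehat P,\widehat Q)$.

### 3.3 Distillation

The state consists of a discretization $\phi$, initially constant, and a record $r$, initially zero. Put $\omega(\lambda)=\sqrt{\lambda(1-\lambda)}$ and $\xi=n^{-0.6}$. The *roundings* of a bounded function $\psi$ are the $n$ discretizations

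$$\psi_i=\xi\lfloor\psi/\xi+i/n\rfloor,\qquad i=0,\dots,n-1.$$

**Algorithm 3.2** (One round)

*Input:* an index $j$ and an integer $t\ge2$.

1. Tabulate $\phi$ using $\mathcal A_j$, obtaining $\tau$ and a table. Let $f$ be the plug-in score with $\rho=t^{-3}$.
2. Take a fresh *host* group $S$ and a node $u_0\in S$. Put $W=(B\cup S)\setminus\{u_0\}$. A *query* at a row $z\in\mathcal X^W$ replaces the weights of $u_0$ by $z$, runs $\mathcal A_j$ on $S$, aligns the run with $\tau$, and reports whether $u_0$ is placed in community 1.
3. For $a\in\{1,2\}$ and $v\in B$, put $s_{a,v}=-1$ if $\tau(v)=a$ and $s_{a,v}=1$ if $\tau(v)=3-a$. For all other $v\in W$, put $s_{a,v}=0$.
4. Run $\mathcal A_j$ on a fresh *donor* group and align with $\tau$. Among its first $2Kt^{13}$ nodes, take the first $t^{13}$ placed in community $a$, and divide them into $t$ blocks of size $b=t^{12}$. Each block produces one *row of type $a$*. Independently for each $v\in W$, its entry is $A_{uv}$, where $u$ is drawn from the block with probability proportional to $\exp(s_{a,v}f(A_{uv}))$. If there are too few donors, go to step 6 with $\phi$ as the only candidate.
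5. For each $v\in W$ and $\lambda\in[0,1]\cap n^{-4}\mathbb Z$, draw and store $n^4$ independent rows $z$, each with the randomness for one query. The entries of $z$ are independent: $z_w$ is entry $w$ of a random row of type 1 with probability $\lambda$, and of a random row of type 2 otherwise. Let $\widehat g_{v,\lambda}(x)$ be the fraction of these queries that report community 1 when $z_v$ is replaced by $x$. Put $y_{v,\lambda}=\omega(\lambda)\widehat g_{v,\lambda}/8$.
6. The *candidates* are $\phi$ and all roundings of the functions $f+y_{v,\lambda}$, $f-y_{v,\lambda}$ and $y_{v,\lambda}$. Tabulate them using $\mathcal A_j$. If the largest value $\widehat H(\phi')$ exceeds $r$, set $\phi\leftarrow\phi'$ and $r\leftarrow\widehat H(\phi')$.

**Algorithm 3.3** (Distill)

1. For each $j\le M$ and each $t\in\{2,\dots,\lceil\log n\rceil\}$, perform $\lceil\log^2n\rceil$ rounds.
2. Tabulate the final $\phi$ once with each $\mathcal A_j$. Keep the table with the largest $\widehat H(\phi)$.
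3. Form its plug-in score with $\rho=1/\log n$. Round the score toward zero to the grid $\{0\}\cup\{\pm n^{-1}(1+\rho)^i:i\ge0\}$. Merge labels with equal rounded scores, in both $\phi$ and the table, and output the result.

Distill uses $O(\log^4n)$ groups, which are available for large $n$. Each list contains at most $n^7$ discretizations, each with at most $n^{2/3}$ labels. Evaluating a candidate takes one evaluation of the previous $\phi$ and $n^4$ queries. Hence Distill, and each evaluation of its output, uses polynomially many operations and black-box calls.

### 3.4 Clustering and consensus

Suppose we have a score $f$ and a clustering of a node set $U$. Trim its clusters to subsets $U_1,\dots,U_K$, each of the size of the smallest cluster. A *vote from $U$* assigns a node $u\notin U$ to a maximizer of $\sum_{v\in U_a}f(A_{uv})$.

**Algorithm 3.4** (Cluster)

*Input:* a learner for $n$ nodes, a constant $\varepsilon\in(0,1)$, and a network on $N\ge n/(1-\varepsilon)$ nodes.

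Divide the nodes into $\lceil3/\varepsilon\rceil$ nearly equal folds $F_i$, indexed cyclically. For each $i$, let $V=F_{i+1}$ and let $U$ be the complement of $F_i\cup V$.

1. Apply the learner to $n$ nodes of $U$. Let $f$ be the plug-in score with a sufficiently small constant $\rho=\rho(\varepsilon)$.
2. For distinct $u,v\in V$, put $Y_{uv}=f(A_{uv})$, and let $\bar Y$ be the average of these values. Maximize $\sum_{u\ne v}(Y_{uv}-\bar Y)X_{uv}$, to within additive error 1, over positive semidefinite $X$ with unit diagonal and nonnegative entries.
3. Repeat $K$ times: choose a random unassigned $u\in V$, and form a cluster from the unassigned $v$ with $X_{uv}>1/2$. Assign any remaining nodes arbitrarily.
4. Cluster $U$ by a vote from $V$. Then cluster $F_i$ by a vote from $U$.

Each fold yields a clustering of all $N$ nodes. Rename its communities to agree as far as possible with the first fold's clustering, and output its restriction to $F_i$.

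The initialization follows Guédon and Vershynin [6]. Refinement followed by consensus is the scheme of [4, 17].

## 4 Analysis of misclustering error

All results concern the model of Definition 2.1, with $K$ fixed and with no condition on $\mathcal X$, $P$ or $Q$. When networks of different sizes are compared, they have the same weight distributions.

### 4.1 Rate of convergence

A learned divergence gives the error rate that the classical formula predicts.

**Theorem 4.1.** *Suppose a learner on $n$ nodes learns divergence $I_n$, where $I_n\to0$ and $nI_n\to\infty$. Fix $\varepsilon\in(0,1)$ and let $N\ge n/(1-\varepsilon)$. On a network with $N$ nodes, Algorithm 3.4 satisfies*

$$\mathbb P\left\{l(\widehat\sigma,\sigma_0)<\exp\Big(-(1-\varepsilon)\frac{NI_n}{K}\Big)\right\}\to1 .$$

*It runs in polynomial time if the learner does.*

The proof is in Appendix B.1.

### 4.2 Lower bound

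Our main result is the converse. An algorithm can attain an exponent only if the corresponding divergence can be learned, at polynomially related cost and from essentially the same amount of data.

**Theorem 4.2.** *Let $E\to\infty$ with $E\le\log n$, and let $M\le\log n$. Suppose one of the algorithms $\mathcal A_1,\dots,\mathcal A_M$, whose index may depend on $n$, attains exponent $E$ on $n$ nodes. Then Distill, applied to one network on $n+\lfloor n/\log n\rfloor$ nodes, learns divergence*

$$I_n=\frac{KE}{n}.$$

*Its output has $O(\log^2n)$ labels. Distill is not given $P$, $Q$, $E$ or the index of the successful algorithm. Producing and evaluating its output take polynomially many operations and black-box calls.*

The proof is in Appendix B.2. Since $I(\phi)\le I(P,Q)$, the theorem contains the classical bound $E\le(1+o(1))nI(P,Q)/K$, with no condition on the likelihood ratio. That bound is attained for unweighted networks [4], so the constant in Theorem 4.2 cannot be improved.

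### 4.3 Consequences

Using Distill as the learner in Theorem 4.1 gives the following statement.

**Corollary 4.3.** *Under the hypotheses of Theorem 4.2, fix $\varepsilon\in(0,1)$ and let $(1-\varepsilon)N\ge n+n/\log n$. Then Algorithm 3.4 with the learner Distill satisfies, on $N$ nodes,*

$$\mathbb P\left\{l(\widehat\sigma,\sigma_0)<\exp\big(-(1-\varepsilon)EN/n\big)\right\}\to1 .$$

So any exponent attained at one network size extends linearly to larger sizes, with polynomial overhead. For example, an algorithm with exponent $c\log n$ yields exact recovery on $(1/c+\delta)n$ nodes, for fixed $c\in(0,1]$ and $\delta>0$.

Enumerating programs, as in Levin's universal search [10], gives a single algorithm that competes with all others of a given running time.

**Corollary 4.4.** *Fix $c>0$ and $\varepsilon\in(0,1)$. There is a polynomial-time algorithm on $\lceil(1+\varepsilon)n\rceil$ nodes with the following property for every sequence $(P,Q)$. If some randomized Turing machine with running time $n^c$ attains exponent $E$ on $n$ nodes, then this algorithm has error less than $e^{-(1+\varepsilon/2)E}$ with probability tending to one.*

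*Proof.* Take the first $\lfloor\log n\rfloor$ randomized Turing machines, stop each after $n^c$ steps, and replace invalid outputs by a constant clustering. Any fixed machine eventually appears in this list. Apply Corollary 4.3 with $\varepsilon/5$, noting that $(1-\varepsilon/5)(1+\varepsilon)\ge1+\varepsilon/2$. □

## 5 Exact recovery thresholds

The threshold $nI/(K\log n)=1$ now extends to every class of weight distributions, with $I$ replaced by the learnable divergence.

**Theorem 5.1.** *Let $\mathcal F_n$ be arbitrary sets of pairs $(P,Q)$. The following are equivalent.*

*(a) For every $\varepsilon\in(0,1)$, some algorithm on $\lceil(1+\varepsilon)n\rceil$ nodes recovers the communities exactly with probability tending to one, uniformly over $\mathcal F_n$.*

*(b) For every $\varepsilon\in(0,1)$, some learner on $\lceil(1+\varepsilon)n\rceil$ nodes learns divergence $(1-\varepsilon)K\log n/n$, uniformly over $\mathcal F_n$.*

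*The equivalence also holds when both the algorithms and the learners are required to run in polynomial time.*

*Proof.* Theorems 4.1 and 4.2 hold along every sequence of pairs, and the procedures do not depend on the pair. They therefore preserve uniformity over $\mathcal F_n$. They also preserve polynomial time.

Assume (a). Apply Theorem 4.2 at size $n_1=\lceil(1+\varepsilon/2)n\rceil$ with $E=\log n_1$. For large $n$, Distill uses at most $(1+\varepsilon)n$ nodes and learns divergence $K\log n_1/n_1\ge(1-\varepsilon)K\log n/n$.

Assume (b), and let $N=\lceil(1+\varepsilon)n\rceil$. Choose $\delta>0$ with $(1-\delta)^2(1+\varepsilon)>1+\delta$. Apply (b) and Theorem 4.1, both with parameter $\delta$. With probability tending to one, the error is less than $n^{-1-\delta}<1/N$, so it is zero. □

## 6 Proof sketch: Distillation

For bounded $\psi$, let $R[\psi]$ be the probability measure proportional to $e^\psi R$, and put

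$$J_{R,R'}(\psi)=-\log Re^{-\psi}-\log R'e^{\psi}.$$

The Cauchy–Schwarz inequality and a direct calculation give

$$J_{R,R'}(\psi)\le I(R_\phi,R'_\phi)\quad\text{if $\psi$ is a function of $\phi$},\tag{6.1}$$

$$J_{P,Q}(f+\psi)=J_{P,Q}(f)+J_{P[-f],Q[f]}(\psi).\tag{6.2}$$

Thus a function that separates the reweighted pair $P[-f],Q[f]$ improves the discretization. We show that the black box supplies such a function until the divergence reaches $KE/n$.

Let $\mathcal A_{j^*}$ attain exponent $E$. Put $h^2=KE/n$ and fix $\varepsilon\in(0,1/2)$. A round is *matched* if $j=j^*$ and $t=\lceil E\rceil$.

Call a run of $\mathcal A_{j^*}$ on a group *accurate* if its error is less than $e^{-E}$. For an accurate run, let $Z$ be the fraction of the group that is misclustered. Otherwise let $Z=0$. The random ordering makes all $n$ nodes exchangeable, so $\mathbb EZ\le e^{-E}$.

Let $\mathcal B$ denote the communities and weights in the base. By Markov's inequality, there is a sequence $\eta\to0$ such that, with probability tending to one,

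$$\mathbb P(\text{inaccurate}\mid\mathcal B)\le\eta,\qquad\mathbb E[Z\mid\mathcal B]\le Ee^{-E},\tag{6.3}$$

and every community has $(1+o(1))n/K$ nodes in $B$. We call such a base *good*.

In the analysis of a round, probabilities are conditional on a good base, the groups already used, and all earlier random choices. Fresh groups are conditionally independent of this history given $\mathcal B$, so (6.3) continues to hold. All $o(1)$ terms are uniform over the history.

### 6.1 Analysis of the reweighting

When the first run of a round is accurate, rename the true communities to agree with $\tau$. For $a\in\{1,2\}$ and $v\in W$, let $\mu_{a,v}$ be $P$ if $\sigma_0(v)=a$ and $Q$ otherwise. Put

$$\nu_{a,v}=\mu_{a,v}[s_{a,v}f],\qquad\nu_a=\bigotimes_{v\in W}\nu_{a,v}.$$

Let $T(z)$ be the probability, over the randomness of a query, that the query at $z$ reports community 1.

**Proposition 6.1.** *Consider a matched round with $H^2(\phi)\le(1-\varepsilon)h^2$. With probability $1-o(1)$, step 1 and the communities and weights in $W$ are such that:*

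*(a) $\tau$ errs on at most $ne^{-E}$ nodes, $J_{P,Q}(f)=H^2(\phi)+o(1/n)$, and $\chi^2(\nu_{a,v}\|\mu_{a,v})=O(t^{10}/n)$ for all $a,v$;*

*(b) $\nu_1T-\nu_2T=1-o(1)$;*

*(c) the conditional law of the $2t$ rows in step 4 is within $o(1)$ of $\nu_1^{\otimes t}\otimes\nu_2^{\otimes t}$ in total variation.*

Part (b) is the source of the sharp constant. A reweighted row typically has likelihood ratio below $e^{(1-\varepsilon/2)E}$. Such rows are too common for an algorithm with error $e^{-E}$ to get wrong.

### 6.2 Extracting a score for one edge

The next proposition holds for arbitrary product measures $\nu_1,\nu_2$ on $\mathcal X^W$. Given $m$ independent rows from each, let $\widehat\nu_{a,v}$ be the empirical law of entry $v$ among the rows from $\nu_a$. Put

$$\widehat\nu^\lambda_v=\lambda\widehat\nu_{1,v}+(1-\lambda)\widehat\nu_{2,v},\qquad g_{v,\lambda}(x)=\int T(x,z_{-v})\prod_{w\ne v}\widehat\nu^\lambda_w(dz_w).$$

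**Proposition 6.2.** *Let $m\ge4$, and let $T:\mathcal X^W\to[0,1]$ satisfy $\nu_1T-\nu_2T\ge1-\delta$. With probability at least $3/4-10\delta-16/\sqrt m$, there is $\lambda\in(0,1)$ such that*

$$\sum_{v\in W}J_{\nu_{1,v},\nu_{2,v}}\big(\omega(\lambda)g_{v,\lambda}/8\big)\ge\frac1{64}.$$

The number of rows needed does not depend on $|W|$. This is what allows us to dispense with true labels. A round needs only polynomially many donors in $E$, and with high probability the black box classifies all of them correctly.

### 6.3 Progress in one round

**Proposition 6.3.** *Suppose a matched round begins with $r\le H(\phi)+\xi$ and $r^2\le(1-2\varepsilon)h^2$. For large $n$, with probability at least $1/2$, the round increases $r^2$ by at least $1/(200n)$.*

After $O(E)$ such increases, the record exceeds $(1-2\varepsilon)^{1/2}h$. Unmatched rounds do no harm, because tabulation overestimates $H(\phi)$ by at most $\xi$, however poor the estimated communities are.

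## 7 Conclusion

In the homogeneous model with vanishing error, community recovery with arbitrary unknown weights reduces to learning a discretization of a single edge, and conversely. The reductions preserve the error exponent and the number of nodes to first order, and they preserve polynomial time. Several questions remain.

1. The theorems identify the quantity that governs the error, but they do not evaluate it for a given class. For polynomial-time learners, proving limits on it will generally require hardness assumptions.
2. For heterogeneous or unbalanced models, the natural conjecture replaces $I(\phi)$ by a Chernoff–Hellinger divergence. Our proof uses the symmetry between communities.
3. We assume $E\to\infty$. We do not know whether a similar reduction holds at constant error, or at the Kesten–Stigum threshold.
4. The polynomial overhead of Distill is very large. A practical version would turn a complicated clustering method into an interpretable edge score.

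## A Proofs of propositions in Section 6

The supporting Lemmas C.1–C.3 are proved in Appendix C.

### A.1 Proof of Proposition 6.1

**Part (a).** By Lemma C.2(b), with probability $1-o(1)$ the first run is accurate and

$$H(\widehat P,P_\phi)+H(\widehat Q,Q_\phi)\le e^{-E/3}h+\xi\le\rho h .$$

Condition on such an outcome of step 1. Then Lemma C.1 applies. Since $\rho=t^{-3}$, both $\sqrt\rho\log(1/\rho)h^2$ and $h^4$ are $o(1/n)$. Writing $\widetilde P=P[-f]$ and $\widetilde Q=Q[f]$, we obtain

$$J_{P,Q}(f)=H^2(\phi)+o(1/n),\qquad\widetilde Pf-\widetilde Qf=o(1/n),\qquad\widetilde Pf^2+\widetilde Qf^2=O(h^2).$$

In particular,

$$\mathrm{KL}(\widetilde P\|P)+\mathrm{KL}(\widetilde Q\|Q)=J_{P,Q}(f)-\widetilde Pf+\widetilde Qf=H^2(\phi)+o(1/n).\tag{A.1}$$

Now let $R\in\{P,Q\}$ and $s\in\{0,\pm1\}$. The bound $e^{|f|}\le\rho^{-1/2}$ and Lemma C.1(c) give

$$R[sf]f^2\le\rho^{-1}Rf^2=O(t^{10}/n),\qquad\chi^2(R[sf]\|R)\le\rho^{-2}Rf^2=O(t^{10}/n).\tag{A.2}$$

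**Part (b).** Fix $a\in\{1,2\}$ and put

$$\mathcal L(z)=\prod_{v\in B}\frac{d\nu_{a,v}}{d\mu_{a,v}}(z_v),\qquad D=e^{(1-\varepsilon/2)E}.$$

Under $\nu_a$, $\log\mathcal L$ is a sum of independent terms. By (A.1), the correctly clustered nodes of communities 1 and 2 contribute mean at most $(1-\varepsilon+o(1))E$. They contribute variance $O(E)$. Other correctly clustered nodes contribute nothing. By (A.2), the misclustered nodes contribute $O(t^{10}e^{-E})$ to both the mean and the variance. Chebyshev's inequality gives $\nu_a(\mathcal L>D)=o(1)$.

For $u$ in the host group $S$, define

$$\Lambda_u=K\,\mathbf 1\{\sigma_0(u)=a\}\,\mathcal L\big((A_{uv})_{v\in B}\big),\qquad\Lambda'_u=\Lambda_u\mathbf 1\{\Lambda_u\le KD\}.$$

The $\Lambda_u$ are independent and identically distributed with mean one. Hence $\bar\Lambda'=k^{-1}\sum_u\Lambda'_u$ has mean at most one and variance at most $KD/k$.

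Consider a run on the unmodified group $S$, aligned with $\tau$. Let $\mathcal E_u$ be the event that it places $u$ in the wrong community. Under the change of measure with density $\Lambda_{u_0}$, the node $u_0$ lies in community $a$ and has a row with law $\nu_a$. The law of the data in $W$ is unchanged. So $\mathbb E[\Lambda_{u_0}\mathbf 1_{\mathcal E_{u_0}}]$ bounds $\mathbb E\,\nu_1(1-T)$ when $a=1$, and bounds $\mathbb E\,\nu_2T$ when $a=2$.

For an accurate run, alignment with $\tau$ is the same as alignment with $\sigma_0$. By exchangeability within $S$ and (6.3),

$$\begin{aligned}\mathbb E[\Lambda_{u_0}\mathbf 1_{\mathcal E_{u_0}}]&\le\nu_a(\mathcal L>D)+\mathbb E\Big[\frac1k\sum_{u\in S}\Lambda'_u\mathbf 1_{\mathcal E_u}\Big]\\&\le o(1)+KD\,\mathbb EZ+\mathbb E\big[\bar\Lambda'\,\mathbf 1\{\text{inaccurate}\}\big]\\&\le o(1)+KEe^{-\varepsilon E/2}+\eta+\sqrt{KD/k}.\end{aligned}$$

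This is $o(1)$, because $D\le n^{1-\varepsilon/2}$ and $k=n^{1-o(1)}$. Markov's inequality gives (b).

**Part (c).** By (6.3) and exchangeability, the probability that any of the first $2Kt^{13}$ donors is misclustered is at most $\eta+2Kt^{13}Ee^{-E}=o(1)$. With probability $1-o(1)$, these donors include $t^{13}$ nodes from each of communities 1 and 2. At a cost of $o(1)$ in total variation, we may therefore select donors using their true communities. The entries of the resulting rows are then independent.

Consider one entry. Put $R=\mu_{a,v}$ and $w=\exp(s_{a,v}f)$. With respect to $\nu_{a,v}$, the law of the entry has density

$$x\longmapsto(Rw)\;\mathbb E\,\frac{b}{w(x)+\sum_{i=2}^bw(X_i)},\qquad X_i\sim R\text{ independent}.$$

Since $\rho^{1/2}\le w\le\rho^{-1/2}$, this is a Lipschitz function of $f(x)$ with constant $\rho^{-2}/b=t^{-6}$. By (A.2), its variance under $\nu_{a,v}$ is $O(t^{-2}/n)$. That variance is the $\chi^2$ divergence of the entry from $\nu_{a,v}$.

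Summing over the $2t(n-1)$ entries bounds the total Kullback–Leibler divergence by $O(1/t)$. Pinsker's inequality completes the proof. □

### A.2 Proof of Proposition 6.2

Put $\nu^\lambda_v=\lambda\nu_{1,v}+(1-\lambda)\nu_{2,v}$, $\Delta_v=\nu_{1,v}-\nu_{2,v}$ and $\widehat\Delta_v=\widehat\nu_{1,v}-\widehat\nu_{2,v}$. Define

$$G(\lambda)=\sum_v\Delta_vg_{v,\lambda},\qquad\widehat G(\lambda)=\sum_v\widehat\Delta_vg_{v,\lambda},\qquad\mathcal V(\lambda)=\sum_v\operatorname{Var}_{\nu^\lambda_v}(g_{v,\lambda}).$$

We use the elementary inequality

$$\omega(\lambda)^2\big(\operatorname{Var}_{\nu_{1,v}}\psi+\operatorname{Var}_{\nu_{2,v}}\psi\big)\le\operatorname{Var}_{\nu^\lambda_v}\psi.\tag{A.3}$$

**Step 1: The empirical derivative.** By the product rule, $\widehat G$ is the derivative of $\lambda\mapsto(\bigotimes_v\widehat\nu^\lambda_v)T$. Thus $\int_0^1\widehat G\le1$. The empirical measures are unbiased and independent across $v$, so $\mathbb E\int_0^1\widehat G=\nu_1T-\nu_2T$. By Markov's inequality, $\int_0^1\widehat G\ge0.9$ with probability at least $1-10\delta$.

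**Step 2: Second moments.** Fix $\lambda\in(0,1)$. Let $T=\sum_{U\subseteq W}T_U$ be the Hoeffding decomposition [7] under $\bigotimes_v\nu^\lambda_v$. Each $T_U$ depends only on the coordinates in $U$ and has mean zero in each of them. Also $\sum_{U\ne\emptyset}\|T_U\|^2=\operatorname{Var}T\le1/4$.

Put $e_v=\widehat\Delta_v-\Delta_v$. If $\nu^\lambda_v\psi=0$, then $\widehat\nu^\lambda_v\psi$ and $e_v\psi$ have mean zero, and

$$\mathbb E(\widehat\nu^\lambda_v\psi)^2\le\frac{\nu^\lambda_v\psi^2}{m},\qquad\mathbb E(e_v\psi)^2\le\frac{\nu^\lambda_v\psi^2}{m\,\omega(\lambda)^2}.\tag{A.4}$$

The second bound uses (A.3). By independence across $v$, these bounds can be applied one coordinate at a time.

The centered part of $g_{v,\lambda}$ is $\sum_{U\ni v}\big(\bigotimes_{w\in U\setminus v}\widehat\nu^\lambda_w\big)T_U$. Since $e_v$ annihilates constants,

$$\widehat G-G=\sum_{U\ne\emptyset}\ \sum_{v\in U}\Big(e_v\otimes\bigotimes_{w\in U\setminus v}\widehat\nu^\lambda_w\Big)T_U .$$

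In both expansions, terms with different $U$ are orthogonal. Indeed, suppose $w\in U\setminus U'$. Averaging over the samples in coordinate $w$ annihilates the term for $U$ and leaves the term for $U'$ unchanged. By (A.4), the triangle inequality within each $U$, and $m\ge4$,

$$\mathbb E\mathcal V(\lambda)\le\sum_{U\neq\emptyset}|U|\,m^{1-|U|}\|T_U\|^2\le\frac14,$$

$$\mathbb E\big(\widehat G(\lambda)-G(\lambda)\big)^2\le\sum_{U\neq\emptyset}\frac{|U|^2m^{-|U|}}{\omega(\lambda)^2}\|T_U\|^2\le\frac1{4m\,\omega(\lambda)^2}.$$

**Step 3: Choosing $\lambda$.** Since $\int_0^1d\lambda/\omega=\pi$, the measure $d\lambda/(\pi\omega)$ is a probability measure. Write $\langle\cdot\rangle$ for averages under it.

Step 2 gives $\mathbb E\int_0^1|\widehat G-G|\le\pi/(2\sqrt m)$ and $\mathbb E\langle\mathcal V\rangle\le1/4$. Combining Markov's inequality with Step 1, with the stated probability we have

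$$\langle\omega G\rangle=\frac1\pi\int_0^1G\ge\frac{0.8}\pi\ge\frac14,\qquad\langle\mathcal V\rangle\le1 .$$

For $\psi$ with values in $[0,1]$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives

$$J_{R,R'}(\psi)\ge R\psi-R'\psi-\operatorname{Var}_R\psi-\operatorname{Var}_{R'}\psi .$$

By (A.3), the sum in the proposition is therefore at least $\omega G/8-\mathcal V/64$. The average of this quantity is at least $1/32-1/64=1/64$, so some $\lambda$ attains the bound. □

### A.3 Proof of Proposition 6.3

We first show that, with probability at least $3/4-o(1)$, some candidate $\phi'$ satisfies

$$H^2(\phi')\ge r^2+\frac1{150n}.\tag{A.5}$$

If $H^2(\phi)>(1-\varepsilon)h^2$, then $\phi$ itself does. Otherwise Propositions 6.1 and 6.2 apply, with $m=t$. With probability at least $3/4-o(1)$, they give $\lambda$ for which the sum in Proposition 6.2 is at least $1/64$.

Call $v\in W$ *regular* if $v\in B$ and $\tau(v)=\sigma_0(v)$. At most $ne^{-E}+k\le2ne^{-\sqrt E}$ nodes are not regular. Hence either a regular $v$ contributes at least $1/(128n)$ to the sum, or some other $v$ contributes at least $e^{\sqrt E}/(256n)$. Fix such a $v$.

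Next we pass from $\omega g_{v,\lambda}/8$ to a function computed in step 5. The map $\lambda\mapsto g_{v,\lambda}$ is $n$-Lipschitz in the supremum norm, and $|\omega(\lambda)-\omega(\lambda')|\le|\lambda-\lambda'|^{1/2}$. Moving $\lambda$ to the grid therefore changes $\omega g_{v,\lambda}$ by $O(n^{-2})$.

At that grid point, $\mathbb E|\widehat g_{v,\lambda}(x)-g_{v,\lambda}(x)|\le n^{-2}$ for every $x$, where the expectation is over step 5. With probability $1-o(1)$, the error is thus $o(1/n)$ in $L^1(\nu_{1,v}+\nu_{2,v})$. All the functions take values in $[0,1]$, so replacing $\omega g_{v,\lambda}/8$ by $y=y_{v,\lambda}$ changes the contribution of $v$ by $o(1/n)$.

*Case 1: $v$ is regular.* The pair $(\nu_{1,v},\nu_{2,v})$ is $(\widetilde P,\widetilde Q)$, $(\widetilde Q,\widetilde P)$ or $(Q,Q)$. The last is impossible, because $J_{Q,Q}\le0$. By (6.2) and Proposition 6.1(a), for one choice of sign,

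$$J_{P,Q}(f\pm y)\ge H^2(\phi)+\frac1{128n}-o(1/n).$$

By Lemma C.3, some rounding $\phi'$ has $I(\phi')$ at least this large, up to $o(1/n)$. Since $H^2=2(1-e^{-I/2})$ and $h^4=o(1/n)$, we get $H^2(\phi')\ge H^2(\phi)+1/(140n)$.

*Case 2: $v$ is not regular.* By Lemma C.3, there is a rounding $\phi'$ of $y$ under which the images of $\nu_{1,v}$ and $\nu_{2,v}$ have squared Hellinger distance at least $e^{\sqrt E}/(400n)$. By Proposition 6.1(a), each $\nu_{a,v}$ is within Hellinger distance $O(t^5/\sqrt n)$ of $P$ or $Q$. The triangle inequality gives

$$H^2(\phi')\ge\frac{e^{\sqrt E}}{500n}\ge H^2(\phi)+\frac1n .$$

In both cases (A.5) follows, because $H^2(\phi)\ge r^2-2r\xi=r^2-o(1/n)$.

Finally, by Lemma C.2(b), step 6 gives $\widehat H(\phi')\ge(1-e^{-E/3})H(\phi')-\xi$ with probability $1-o(1)$. Both $e^{-E/3}h^2$ and $\xi h$ are $o(1/n)$. Hence (A.5) implies $\widehat H^2(\phi')\ge r^2+1/(200n)$. □

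## B Proofs of Theorems 4.1 and 4.2

### B.1 Proof of Theorem 4.1

There are boundedly many folds, so we analyze one. Condition on $\sigma_0$ and on the learner's input and output. With probability tending to one, the learner succeeds and the communities in each fold have asymptotically equal sizes. Assume both events. In this proof write $h=H(\phi)$, so that $h^2\ge(1-o(1))I_n$.

Steps 2 and 4 use the weights on $V\times V$, $V\times U$ and $U\times F_i$, in that order. These sets are disjoint, and the learner has seen none of them.

**Initialization.** Let $s=|V|$ and $\Delta=Pf-Qf$. For small $\rho$, Jensen's inequality and Lemma C.1(a) give $\Delta\ge J_{P,Q}(f)\ge h^2/2$. Hence $s\Delta\to\infty$. The entries $Y_{uv}$ are bounded by a constant and have variance $O(\Delta)$, by Lemma C.1(c). Set the diagonal of $Y$ to zero.

For fixed $x,x'\in\{\pm1\}^V$ and $\kappa\le1$, Bernstein's inequality gives

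$$\mathbb P\big(|x^{\mathsf T}(Y-\mathbb EY)x'|>\kappa s^2\Delta\big)\le2e^{-c\kappa^2s^2\Delta}.$$

Take $\kappa=(s\Delta)^{-1/3}$ and a union bound over the $4^s$ pairs. Grothendieck's inequality states that $|\langle C,X\rangle|\le2\max_{x,x'}|x^{\mathsf T}Cx'|$ for every matrix $C$ and every positive semidefinite $X$ with unit diagonal (see [6]). With probability tending to one, therefore, $|\langle Y-\mathbb EY,X\rangle|=o(s^2\Delta)$ uniformly over feasible $X$.

Applying this to the all-ones matrix gives $\bar Y=Qf+(1/K+o(1))\Delta$. The matrix $X^*_{uv}=\mathbf 1\{\sigma_0(u)=\sigma_0(v)\}$ is feasible, and $\mathbb EY_{uv}-\bar Y=\Delta(X^*_{uv}-1/K+o(1))$ for $u\ne v$. Feasible matrices have entries in $[0,1]$, so the computed $X$ satisfies

$$1\ge\sum_{u\ne v}(Y_{uv}-\bar Y)(X^*_{uv}-X_{uv})\ge\frac\Delta K\sum_{u\ne v}|X^*_{uv}-X_{uv}|-o(s^2\Delta).$$

Thus $\sum|X^*_{uv}-X_{uv}|=o(s^2)$. After thresholding at $1/2$, all but $o(s)$ rows have $o(s)$ wrong entries. With probability tending to one, step 3 successively picks such rows from $K$ distinct communities, and so misclusters $o(s)$ nodes.

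**Voting.** Consider a vote from a set clustered with a vanishing fraction of errors. Let $U_1,\dots,U_K$ be its trimmed clusters, of common size $d$. Let $u$ belong to community $a$, and let $a'\ne a$. Let $P'$ and $Q'$ be the average laws of $A_{uv}$ over $v\in U_a$ and over $v\in U_{a'}$.

By Markov's inequality and the arithmetic–geometric mean inequality,

$$\mathbb P\Big(\sum_{v\in U_{a'}}f(A_{uv})\ge\sum_{v\in U_a}f(A_{uv})\Big)\le\big(P'e^{-f}\cdot Q'e^{f}\big)^d .$$

By (2.1), $P'_\phi$ and $Q'_\phi$ are within Hellinger distance $o(h)$ of $P_\phi$ and $Q_\phi$. By convexity, $H(P'_\phi,Q'_\phi)\le h$. Lemma C.1(a), applied to this pair, bounds the probability by $\exp(-(1-O(\sqrt\rho)-o(1))dh^2)$.

For the vote from $V$, this bound is $o(1)$. So $U$ is clustered with a vanishing fraction of errors, with probability tending to one. For the vote from $U$, we have $d\ge(1-2\varepsilon/3-o(1))N/K$. If $\rho(\varepsilon)$ is small enough, the conditional expected fraction of errors in $F_i$ is at most

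$$K\exp\big(-(1-5\varepsilon/6)NI_n/K\big).$$

**Consensus.** Every fold's clustering has $o(N)$ errors, so the final renaming is consistent across folds. Markov's inequality and $NI_n\to\infty$ complete the proof. □

### B.2 Proof of Theorem 4.2

The running time was bounded in Section 3.3. The grid in step 3 of Distill has $O(\log^2n)$ points in the range of the score, which bounds the number of labels.

**Divergence.** With probability tending to one, the base is good and Lemma C.2(a) holds in all $O(\log^4n)$ tabulations. On the latter event, $r\le H(\phi)+\xi$ throughout.

Call a matched round *favorable* if the hypotheses of Proposition 6.3 fail at its start, or if it increases $r^2$ by at least $1/(200n)$. Given a good base, each matched round is favorable with conditional probability at least $1/2$. With probability tending to one, at least $(\log^2n)/4$ are favorable.

The record never decreases. If it ended with $r^2\le(1-2\varepsilon)h^2$, these rounds would force $r^2\ge\log^2n/(800n)>h^2$, a contradiction. Since $\varepsilon$ was arbitrary and $\xi=o(h)$, step 1 of Distill ends with $H(\phi)\ge(1-o(1))h$, with probability tending to one.

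**Accuracy of the table.** In step 2, the call with $j^*$ gives $\widehat H(\phi)\ge(1-o(1))H(\phi)$, by Lemma C.2(b). The selected call does at least as well. By Lemma C.2(a), its error fractions satisfy $|1-\alpha-\beta|=1-o(1)$. So either both $\alpha$ and $\beta$ are $o(1)$, or both are $1-o(1)$.

In the second case, all but $o(k^2)$ pairs are misjudged. With probability tending to one, the communities in every group have asymptotically equal sizes. There are then $\Theta(k^3)$ triples $(u,v,w)$, one node from each group, with true communities $(1,1,2)$. Some such triple has all three pairs misjudged. Its estimated communities satisfy $\widehat\sigma(u)=\widehat\sigma(w)=\widehat\sigma(v)$ and $\widehat\sigma(u)\ne\widehat\sigma(v)$, which is impossible.

Hence $\alpha,\beta=o(1)$, and Lemma C.2(a) gives $H(\widehat P,P_\phi)+H(\widehat Q,Q_\phi)=o(H(\phi))$.

**Merging.** Let $p,q,f$ be as in (2.2) with $\rho=1/\log n$. Let $f'$ be the rounded score, so that $|f-f'|\le n^{-1}+\rho|f|\le1$. Let $p',q'$ be the merged distributions. The arithmetic–geometric mean inequality on each merged label gives

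$$H^2(p',q')\ge2-pe^{-f'}-qe^{f'}=H^2(p,q)-\sum\sqrt{pq}\,\big(2\cosh(f-f')-2\big).$$

Since $\sum\sqrt{pq}\,f^2\le\sum\sqrt{pq}\,(2\cosh f-2)=H^2(p,q)$, the last sum is $O(n^{-2}+\rho^2H^2(p,q))$.

By (2.1), $p$ and $q$ are within distance $o(H(\phi))$ of $P_\phi$ and $Q_\phi$. Merging does not increase these distances or the errors of the table. Therefore merging retains a fraction $1-o(1)$ of $H(\phi)$, and the merged table meets the requirement of Definition 2.3. The theorem follows from $I(\phi)\ge H^2(\phi)$. □

## C Additional lemmas

**Lemma C.1.** *Let $P,Q,\widehat P,\widehat Q$ be distributions on a finite set, and let $\rho\in(0,1/2]$. Suppose $H(P,Q)\le h$ and $H(\widehat P,P)+H(\widehat Q,Q)\le\rho h$. The plug-in score satisfies the following, with absolute implied constants.*

*(a) Both $Pe^{-f}$ and $Qe^f$ equal $1-\frac12H^2(P,Q)+O(\sqrt\rho\,h^2)$.*

*(b) Both $P(fe^{-f})$ and $Q(fe^f)$ equal $c+O(\sqrt\rho\log(1/\rho)h^2)$, for a common number $c$ with $|c|\le2h^2$.*

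*(c) $P(f^2e^{-f})+Q(f^2e^f)=O(h^2)$, and hence $Pf^2+Qf^2=O(\rho^{-1/2}h^2)$.*

*Proof.* By symmetry it suffices to treat $P$. Convexity and (2.1) give $H(p,q)\le2h$ and $H(p,P),H(q,Q)\le3\sqrt\rho\,h$. For any function $\psi$, with $\|\cdot\|_R$ the norm of $L^2(R)$,

$$\|\psi\|_P\le\|\psi\|_p+\|\psi\|_\infty H(p,P),\qquad|P\psi-p\psi|\le H(p,P)\big(\|\psi\|_P+\|\psi\|_p\big).\tag{C.1}$$

Take $\psi=e^{-f}-1$. Then $\|\psi\|_p=H(p,q)$, $\|\psi\|_\infty\le\rho^{-1/2}$ and $p\psi=-H^2(p,q)/2$. By (C.1), $\|\psi\|_P\le5h$ and $|P\psi-p\psi|=O(\sqrt\rho\,h^2)$. Also $H^2(p,q)=H^2(P,Q)+O(\sqrt\rho\,h^2)$. This proves (a).

For (b), apply the second inequality of (C.1) to $fe^{-f}$, using $|fe^{-f}|\le(1+|f|)|\psi|$. The common value is $c=\sum\sqrt{pq}\,f$. Since $\sum\sqrt{pq}\sinh f=0$ and $|\sinh x-x|\le\cosh x-1$, we have $|c|\le H^2(p,q)/2$.

Part (c) follows from $f^2e^{-f}\le\psi^2$ and $e^{|f|}\le\rho^{-1/2}$. □

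**Lemma C.2.** *Apply Algorithm 3.1 to at most $n^7$ previously determined discretizations, each with at most $n^{2/3}$ labels. Let $\alpha$ and $\beta$ be the fractions of misjudged pairs in the "equal" and "different" sets.*

*(a) For any $j$ and any base, with probability $1-o(1/n)$, either the call is degenerate or every listed $\phi$ satisfies*

$$\widehat H(\phi)\le|1-\alpha-\beta|^{1/2}H(\phi)+\xi,$$

$$H(\widehat P,P_\phi)+H(\widehat Q,Q_\phi)\le(\sqrt\alpha+\sqrt\beta)H(\phi)+\xi .$$

*(b) If $j=j^*$ and the base is good, then with probability $1-o(1)$ all three runs are accurate, the call is nondegenerate, the bounds in (a) hold, and $\sqrt\alpha+\sqrt\beta\le e^{-E/3}$.*

*Proof.* The runs do not see the weights between different groups. Condition on the true communities and on everything except those weights. They remain independent, and their average laws on the two sets are

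$$P'=(1-\alpha)P+\alpha Q,\qquad Q'=\beta P+(1-\beta)Q .$$

Put $x=K\log^2n/k^2$. In a nondegenerate call, Bernstein's inequality shows that each label $i$ satisfies $|\widehat P(i)-P'_\phi(i)|\le\sqrt{2xP'_\phi(i)}+x$, except with probability $2e^{-\log^2n}$. This bound implies $\big(\widehat P(i)^{1/2}-P'_\phi(i)^{1/2}\big)^2=O(x)$. The same holds for $\widehat Q$. A union bound and a sum over labels give, for every listed $\phi$,

$$H(\widehat P,P'_\phi)+H(\widehat Q,Q'_\phi)\le n^{-2/3+o(1)}\le\xi .$$

The second inequality in (a) now follows from (2.1). For the first, note that $(P',Q')$ is a convex combination of $(P,P)$, $(Q,Q)$, and one of $(P,Q)$ and $(Q,P)$, the last with weight $|1-\alpha-\beta|$. Then use joint convexity of $H^2$.

For (b), apply (6.3) and Markov's inequality. With probability $1-o(1)$, all three runs are accurate with $Z\le E^2e^{-E}$, and each community has $(1+o(1))k/K$ nodes in each group. Accurate runs err on $o(n)$ nodes of the base, so alignment gives them a common naming of the communities. The call is then nondegenerate, and $\alpha,\beta=O(E^2e^{-E})$. □

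**Lemma C.3.** *For any probability measures $R,R'$ and any bounded measurable $\psi$, some rounding $\phi$ of $\psi$ satisfies*

$$I(R_\phi,R'_\phi)\ge J_{R,R'}(\psi)-2(\xi/n+\xi^2)=J_{R,R'}(\psi)-o(1/n).$$

*Proof.* We have $|\psi_i-\psi|\le\xi$. The identity $\sum_{i<n}\lfloor x+i/n\rfloor=\lfloor nx\rfloor$ shows that the average of the $\psi_i$ is within $\xi/n$ of $\psi$. Therefore, pointwise,

$$\frac1n\sum_{i<n}e^{\pm\psi_i}\le e^{\pm\psi}\,(1+\xi/n+\xi^2).$$

By concavity of the logarithm, the average of $J_{R,R'}(\psi_i)$ is at least $J_{R,R'}(\psi)-2(\xi/n+\xi^2)$. Choose the best $i$ and apply (6.1). □
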